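# A Reflection Proof of Privacy for Shuffled Local Hashing

Claude

*Autonomous unpublished manuscript*

## Abstract

Shuffling locally private reports strengthens their privacy guarantee. Wang et al. quantified this effect for their local hashing protocol SOLH. Their proof counts permutations to obtain a likelihood ratio and then bounds the tails of that ratio. The later "clones" analysis of Feldman, McMillan and Talwar avoids the permutations, but it too ends with a likelihood ratio and its tails.

This paper proves the theorem of Wang et al. without computing the distribution of the output or of any count. We make the two kinds of clones unequally likely, in the ratio $1:e^{\epsilon}$, and read them as the steps of a walk. Reflecting the walk up to its first visit to zero exchanges the two neighboring datasets at a cost of exactly $e^{\epsilon}$. The probability that the walk misses zero serves as $\delta$. The proof takes three short steps, uses no outside result, applies to every pure LDP mechanism, and improves the constant.

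## I. Introduction

Under local differential privacy (LDP), each user randomizes her own value, so the server need not be trusted. The shuffler model [1], [2], [3] adds a party that permutes the reports before the server sees them. A report can then hide among the others, and a weak local guarantee $\epsilon_l$ becomes a strong central guarantee $\epsilon_c$.

Balle et al. [4] proved such a bound for randomized response, whose accuracy suffers on large domains. Wang et al. [5] addressed this by first hashing each value to a smaller range. Their main privacy theorem says that the bound of [4] continues to hold, with the size of the hash range in place of the size of the domain. The simplest earlier route we know to bounds of this kind is the clone analysis of Feldman, McMillan and Talwar [6].

These proofs first determine how much an outcome reveals, and then show that it rarely reveals more than $\epsilon_c$. In this paper we build $\epsilon_c$ into the description of the protocol from the start. The executions on two neighboring datasets can then be matched in pairs whose probabilities differ by exactly $e^{\epsilon_c}$, and it remains only to bound the unmatched mass. The clones come from [6], and the matching is the classical reflection principle [7]. What we add is the bias that makes the two fit together.

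Our contributions are as follows.

- We give a short, self-contained proof of the SOLH privacy theorem, with a smaller constant and a wider range of $\epsilon_c$.
- We derive the guarantees of [5] for injected fake reports from the same lemma.
- We show that the theorem needs an upper limit on $\epsilon_c$, a condition that [5] leaves implicit.

## II. Background

There are $n\ge2$ users, and user $i$ holds a value $v_i$ in a domain $\mathcal D$ of size $d$. Two datasets are *neighbors* if they differ in at most one user's value. All sets are finite, and inequalities between distributions are pointwise.

### A. Differential Privacy

**Definition 1 (Differential Privacy).** An algorithm $\mathbf A$ is $(\epsilon,\delta)$-DP if, for every ordered pair of neighbors $D,D'$ and every set $\mathbf R$ of outputs,
$$\Pr[\mathbf A(D)\in\mathbf R]\le e^{\epsilon}\Pr[\mathbf A(D')\in\mathbf R]+\delta .$$

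### B. Local Differential Privacy

**Definition 2 (Local Differential Privacy).** Let $M_v$ be the distribution of the report that a mechanism $M$ produces from the value $v$. The mechanism is $\epsilon_l$-LDP if $M_v\ge e^{-\epsilon_l}M_{v'}$ for all $v,v'\in\mathcal D$.

**Local Hashing.** Fix $2\le d'\le d$ and a family $\mathcal H$ of functions from $\mathcal D$ to $\{1,\dots,d'\}$. In SOLH [5], which builds on [8], a user with value $v$ draws $H$ uniformly from $\mathcal H$ and reports $\langle H,y\rangle$, where
$$\Pr[y\mid H]=\begin{cases}e^{\epsilon_l}/(e^{\epsilon_l}+d'-1)&\text{if }y=H(v),\\ 1/(e^{\epsilon_l}+d'-1)&\text{otherwise.}\end{cases}$$
The choice of $H$ does not depend on $v$, and the two probabilities have ratio $e^{\epsilon_l}$. Hence SOLH is $\epsilon_l$-LDP. The family in [5] is universal, but we do not need this. Generalized randomized response (GRR) is the case where $d'=d$ and $\mathcal H$ consists of one bijection.

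## III. Problem Definition and Existing Techniques

### A. Problem Definition

The users report independently, and the server receives the reports in uniformly random order. Our goal is the following result.

**Theorem 1** ([5, Theorem 3]). *Let $0<\delta<1$ and*
$$\epsilon_c=\sqrt{\frac{14\ln(2/\delta)\,(e^{\epsilon_l}+d'-1)}{n-1}}.\tag{1}$$
*If $\epsilon_c\le\sqrt6$, then shuffled SOLH is $(\epsilon_c,\delta)$-DP.*

**The Range of $\epsilon_c$.** The statement in [5] displays no condition on $\epsilon_c$. However, its proof ends by invoking the estimates of [4, Theorem 3.1], which assume $\epsilon_c\le1$, and Table I of [5] records that assumption. Theorem 1 therefore covers the whole range established there. Some condition is unavoidable: Proposition 4 shows that the statement fails for every $\epsilon_c>\sqrt{14}$.

### B. Existing Proofs

Table I lists the steps of the earlier arguments next to ours.

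| Proof | Decomposition of a report | Comparing $D$ with $D'$ | Bounding $\delta$ |
|---|---|---|---|
| Wang et al. [5] | Uniform blanket | Reveal the truthful reports, count permutations in two cases, obtain a ratio of counts | Two Chernoff bounds, taken from [4] |
| Balle et al. [4], general bound | Blanket | Condition on the blanket users, sum over permutations, obtain the positive part of an i.i.d. sum | Hoeffding- or Bennett-type bound |
| Feldman et al. [6] | Clones in ratio $1:1$ | Reduce to a pair of binomial counts, compute their likelihood ratio | One tail bound for the number of clones, another for their split |
| This paper | Clones in ratio $1:e^{\epsilon}$ | Negate a prefix of a sequence | One explicit product |

*Table I: The steps of each amplification proof.*

## IV. Simplifying the Privacy Proof

We first explain the idea, then prove one lemma, and finally apply it to SOLH.

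### A. Biased Clones

Let user 1 be the victim, with report distribution $P$ under $D$ and $Q$ under $D'$. As observed in [6], LDP lets us view every other user as occasionally sampling from $P$ or from $Q$, that is, as acting as a *clone* of the victim. Label a user $+1$ if she samples from $P$, $-1$ if she samples from $Q$, and $0$ otherwise. The datasets then differ only in whether the label sequence starts with $+1$ or $-1$.

Suppose that some prefix of the labels sums to zero, and negate the shortest such prefix:
$$(\,\underline{+1,\ 0,\ +1,\ -1,\ -1},\ +1)\quad\longleftrightarrow\quad(\,\underline{-1,\ 0,\ -1,\ +1,\ +1},\ +1).$$
The victim's label has changed, but the server cannot notice, because there are as many samples from $P$ and from $Q$ as before. Among the other users, the net effect is that one $-1$ has become a $+1$. If we make $-1$ exactly $e^{\epsilon}$ times as likely as $+1$, the two sequences differ in probability by exactly the factor that DP allows.

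### B. The Reflection Lemma

**Lemma 2.** *Let $P,Q,K_2,\dots,K_n$ be distributions, and let $\rho_i\in[0,1]$ satisfy $K_i\ge\rho_iP$ and $K_i\ge\rho_iQ$ for $2\le i\le n$. Let $X$ be a uniformly shuffled list of independent samples from $P,K_2,\dots,K_n$. Define $X'$ in the same way with $Q$ in place of $P$. Then for every $\epsilon>0$ and every set $\mathbf R$,*
$$\Pr[X\in\mathbf R]\le e^{\epsilon}\Pr[X'\in\mathbf R]+\exp\Big(-\frac{\epsilon^2}{8+\epsilon^2}\sum_{i=2}^n\rho_i\Big).$$

*Proof.* **Step 1: Label the users.** For $i\ge2$, put
$$w_i(1)=\frac{\rho_i}{1+e^{\epsilon}},\qquad w_i(-1)=\frac{\rho_i\,e^{\epsilon}}{1+e^{\epsilon}},\qquad w_i(0)=1-\rho_i .$$
A weighted average of the two hypotheses gives $K_i\ge w_i(1)P+w_i(-1)Q$. Hence
$$K_i=w_i(1)P+w_i(-1)Q+w_i(0)L_i$$
for some distribution $L_i$.

For a sequence $s\in\{-1,1\}\times\{-1,0,1\}^{n-1}$, let $w(s)=\prod_{i=2}^nw_i(s_i)$. Let $g(s)$ be the probability that the shuffled list lies in $\mathbf R$ when each user $i$ samples independently from $P$, $Q$ or $L_i$, according as $s_i$ is $1$, $-1$ or $0$. Then
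$$\Pr[X\in\mathbf R]=\sum_{s:\,s_1=1}w(s)g(s),\qquad \Pr[X'\in\mathbf R]=\sum_{s:\,s_1=-1}w(s)g(s).\tag{2}$$

**Step 2: Reflect the sequences that hit zero.** Suppose that $s_1=1$ and that $s_1+\dots+s_t=0$ for some $t$. Take the least such $t$ and set
$$s^*=(-s_1,\dots,-s_t,\ s_{t+1},\dots,s_n).$$
The partial sums of $s^*$ also vanish for the first time at $t$, so the map $s\mapsto s^*$ is injective.

The negated prefix contains equally many $1$'s and $-1$'s. Passing to $s^*$ thus only rearranges which users sample from $P$ and which from $Q$. Because the list is shuffled, $g(s^*)=g(s)$.

Next, $w_i(-x)=e^{\epsilon x}w_i(x)$ for each label $x$, and $s_2+\dots+s_t=-1$. Hence $w(s^*)=e^{-\epsilon}w(s)$.

So $w(s)g(s)=e^{\epsilon}w(s^*)g(s^*)$ and $s_1^*=-1$. By injectivity, the sequences that hit zero contribute at most $e^{\epsilon}\Pr[X'\in\mathbf R]$ to the first sum in (2).

**Step 3: Bound the remaining sequences.** If $s_1=1$ and no partial sum is zero, then all partial sums are positive, so $s_2+\dots+s_n\ge0$. Since $g\le1$, these sequences contribute at most
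$$\sum_{s:\,s_1=1}w(s)\,e^{\epsilon(s_2+\dots+s_n)/2}=\prod_{i=2}^n\ \sum_{x=-1}^{1}w_i(x)e^{\epsilon x/2}=\prod_{i=2}^n\Big(1-\rho_i+\frac{\rho_i}{\cosh(\epsilon/2)}\Big).$$
As $\cosh(\epsilon/2)\ge1+\epsilon^2/8$, the $i$-th factor is at most
$$1-\frac{\rho_i\epsilon^2}{8+\epsilon^2}\le\exp\Big(-\frac{\rho_i\epsilon^2}{8+\epsilon^2}\Big).$$
Adding the two contributions proves the lemma. ∎

### C. Privacy of Shuffled Local Hashing

*Proof of Theorem 1.* Let $M$ be SOLH, and let $D,D'$ be any ordered pair of neighbors. Renumber the users so that the datasets agree outside user 1, who holds $v_1$ in $D$ and $v_1'$ in $D'$. By Definition 2, Lemma 2 applies with
$$P=M_{v_1},\qquad Q=M_{v_1'},\qquad K_i=M_{v_i},\qquad \rho_i=e^{-\epsilon_l}.$$
Take $\epsilon=\epsilon_c$. Since $8+\epsilon_c^2\le14$, the additive term is
$$\exp\Big(-\frac{\epsilon_c^2\,(n-1)}{(8+\epsilon_c^2)\,e^{\epsilon_l}}\Big)\le\exp\Big(-\frac{\epsilon_c^2\,(n-1)}{14\,(e^{\epsilon_l}+d'-1)}\Big)=\frac\delta2 .\qquad∎$$

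### D. Discussion and Key Observations

**Hashing Plays No Role.** The proof uses only that $M$ is $\epsilon_l$-LDP, so hash collisions and repeated reports need no separate treatment. The same calculation shows that every shuffled $\epsilon_l$-LDP mechanism is $(\epsilon,\delta)$-DP with
$$\epsilon=\sqrt{\frac{9\ln(1/\delta)\,e^{\epsilon_l}}{n-1}},$$
provided that this value is at most $1$. This is always smaller than (1).

**Why the Bias Helps.** With equally likely clones, reflection preserves weight and gives only a bound on total variation distance. That is why the unbiased decomposition calls for a further analysis of the privacy loss. With the bias, every matched pair has loss exactly $\epsilon$. The same bias pushes the walk toward zero, which makes the unmatched mass exponentially small.

## V. Fake Reports and the Range of Parameters

### A. Privacy with Fake Reports

The protocol PEOS of [5] adds $n_r\ge1$ independent fake reports, each uniform on $\mathcal H\times\{1,\dots,d'\}$, before shuffling. As in the privacy analysis of [5], we treat its cryptographic shuffle as ideal.

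**Corollary 3** (cf. [5, Corollaries 8 and 9]). *Let $0<\delta<1$ and*
$$\epsilon_c=\sqrt{14\ln(2/\delta)\Big/\Big(\frac{n-1}{e^{\epsilon_l}+d'-1}+\frac{n_r}{d'}\Big)},\qquad \epsilon_s=\sqrt{14\ln(2/\delta)\,\frac{d'}{n_r}} .$$
*If $\epsilon_c\le\sqrt6$, then SOLH with fake reports is $(\epsilon_c,\delta)$-DP against the server. If $\epsilon_s\le\sqrt6$, it is $(\epsilon_s,\delta)$-DP against a server that also knows the reports of all users other than the victim. The same holds for GRR with $d'=d$.*

*Proof.* Under any $M_v$, each report has probability at most $1/|\mathcal H|$. The uniform distribution is therefore at least $M_v/d'$, and a fake report enters Lemma 2 as one more user with $\rho_i=1/d'$. For the real users we may take $\rho_i=1/(e^{\epsilon_l}+d'-1)$. With $\epsilon=\epsilon_c$, the additive term is at most $\delta/2$.

For the second claim, apply the lemma with $\epsilon=\epsilon_s$ to the victim and the fake reports alone. The colluding server's view can be generated from this shorter list by sampling the other users' reports, adding them, and shuffling again. This procedure is the same for both datasets, so it preserves the DP inequality. ∎

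### B. An Upper Limit Is Necessary

**Proposition 4.** *For every $\epsilon_c>\sqrt{14}$, there are parameters $n,d,d',\epsilon_l$ and $\delta\in(0,1)$ satisfying (1), and a universal hash family, for which shuffled SOLH is not $(\epsilon_c,\delta)$-DP.*

The idea is that, with small probability, no other user sends a report that could cover for the victim. For large $\epsilon_c$, Equation (1) promises a $\delta$ below that probability. The details are in the appendix. We do not determine the exact threshold between $\sqrt6$ and $\sqrt{14}$.

## VI. Related Work

**Amplification by Shuffling.** The shuffler architecture is due to Bittau et al. [1], and the first amplification theorems appeared in [2], [3]. Balle et al. [4] introduced the privacy blanket, on which the proof in [5] rests.

**Clones.** The closest work to ours is [6]. Step 1 is its decomposition with the equal weights replaced by unequal ones. For $\epsilon_l\le\ln\frac{n}{16\ln(2/\delta)}$, Theorem 3.1 of [6] gives $(\epsilon,\delta)$-DP with
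$$\epsilon\le\ln\Big(1+\frac{e^{\epsilon_l}-1}{e^{\epsilon_l}+1}\Big(8\sqrt{\frac{e^{\epsilon_l}\ln(4/\delta)}{n}}+\frac{8e^{\epsilon_l}}{n}\Big)\Big).$$
That theorem also covers adaptively chosen mechanisms, and it is stronger than our bound for small $\epsilon_l$. When $e^{\epsilon_l}\gg d'$ and $\epsilon$ is small, it has $64$ under the square root where (1) has $14$, so it does not imply Theorem 1 as stated. A sharper decomposition is given in [9], whose general bound holds, according to its erratum, for a restricted class of mechanisms. Clone probabilities that vary from user to user appear in [10].

**Tight Accounting.** Su, Cheng and Wang [11] study decompositions with arbitrary weights. They show that the blanket is optimal among them and evaluate its bound numerically. Takagi and Liew [12] analyze amplification asymptotically, including for mechanisms that are not pure LDP. We aim at a short proof of a closed-form bound and do not improve on the numerical bounds.

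**Reflection.** Step 2 is the reflection principle from the theory of the ballot problem [7, Chapter III]. Step 3 is the usual exponential-moment bound, written out in full. To our knowledge, tuning the clone bias to the target $\epsilon$ and then reflecting has not been used before to prove amplification.

## VII. Conclusions

We proved the privacy theorem for shuffled local hashing by pairing executions on neighboring datasets. Once the clones are biased by $e^{\epsilon}$, a reflection supplies the multiplicative term of differential privacy, and the walks that miss zero supply the additive term. The argument applies to any pure LDP mechanism, handles fake reports without change, and lowers the constant from $14$ to $9$ when $\epsilon_c\le1$.

## References

[1] A. Bittau et al. Prochlo: Strong privacy for analytics in the crowd. *SOSP*, 2017.

[2] A. Cheu, A. Smith, J. Ullman, D. Zeber, and M. Zhilyaev. Distributed differential privacy via shuffling. *EUROCRYPT*, 2019.

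[3] Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, and A. Thakurta. Amplification by shuffling: From local to central differential privacy via anonymity. *SODA*, 2019.

[4] B. Balle, J. Bell, A. Gascón, and K. Nissim. The privacy blanket of the shuffle model. *CRYPTO*, 2019. arXiv:1903.02837.

[5] T. Wang, B. Ding, M. Xu, Z. Huang, C. Hong, J. Zhou, N. Li, and S. Jha. Improving utility and security of the shuffler-based differential privacy. arXiv:1908.11515.

[6] V. Feldman, A. McMillan, and K. Talwar. Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling. *FOCS*, 2021. arXiv:2012.12803.

[7] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. I, 3rd ed. Wiley, 1968.

[8] T. Wang, J. Blocki, N. Li, and S. Jha. Locally differentially private protocols for frequency estimation. *USENIX Security*, 2017.

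[9] V. Feldman, A. McMillan, and K. Talwar. Stronger privacy amplification by shuffling for Rényi and approximate differential privacy. *SODA*, 2023. Corrected version: arXiv:2208.04591.

[10] E Chen, Y. Cao, and Y. Ge. A generalized shuffle framework for privacy amplification: Strengthening privacy guarantees and enhancing utility. *AAAI*, 2024. arXiv:2312.14388.

[11] P. Su, H. Cheng, and P. Wang. Decomposition-based optimal bounds for privacy amplification via shuffling. *IEEE S&P*, 2026. arXiv:2504.07414.

[12] S. Takagi and S. P. Liew. Analysis of shuffling beyond pure local differential privacy. arXiv:2601.19154, 2026.

## Appendix

*Proof of Proposition 4.* Since $\epsilon_c^2>14$, we can fix an integer $\mu\ge1$ so large that
$$\delta:=2e^{-\mu\epsilon_c^2/14}<e^{-\mu}.$$
For an integer $k\ge2$, take
$$d=d'=k,\qquad e^{\epsilon_l}=k^2-k+1,\qquad n=\mu k^2+1,$$
and let $\mathcal H$ consist of all functions from $\mathcal D$ to $\{1,\dots,k\}$. This family is universal. Also $e^{\epsilon_l}+d'-1=k^2$, so (1) holds.

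Fix $v\ne v'$, and let $D=\langle v,v,\dots,v\rangle$ and $D'=\langle v',v,\dots,v\rangle$. Call a report $\langle H,y\rangle$ *revealing* if $y=H(v')\ne H(v)$. A user holding $v$ sends a revealing report with probability $\alpha$, and a user holding $v'$ does so with probability $\beta$, where
$$\alpha=\Big(1-\frac1k\Big)\frac1{k^2},\qquad \beta=\Big(1-\frac1k\Big)\frac{k^2-k+1}{k^2}.$$

Let $\mathbf A$ be shuffled SOLH, and let $\mathbf R$ be the set of outputs with no revealing report. As $k\to\infty$,
$$\Pr[\mathbf A(D)\in\mathbf R]=(1-\alpha)^n\to e^{-\mu}>\delta,\qquad \Pr[\mathbf A(D')\in\mathbf R]\le1-\beta\to0 .$$
Since $\epsilon_c$ and $\delta$ do not depend on $k$, the inequality of Definition 1 fails for all sufficiently large $k$. ∎
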